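# Chore Cutting: Approximate Envy-Freeness and Bounded Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider deterministic mechanisms that divide an entire divisible chore among $n$ agents with piecewise constant costs. We relax envy-freeness and truthfulness by multiplicative factors, called the envy factor and the incentive ratio. For every $n\ge2$, no mechanism with connected pieces keeps both factors finite, even for hungry agents. For every $n\ge3$, connectivity cannot be dropped from this statement: we construct a mechanism with disconnected pieces for which both factors are bounded by large absolute constants. When $\epsilon\le1/32$ is a power of two and $n\ge12/\epsilon^2$, the construction gives envy factor $1+11\epsilon$ and incentive ratio $4/\epsilon$. Allowing zero costs, we also prove lower bounds for Pareto optimal and for non-wasteful mechanisms.

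## 1 Introduction

Cake cutting asks for a fair division of a resource whose parts are valued differently by different agents. In chore cutting the resource is a burden. All of it must be assigned, and every agent wants a cheap piece. A division is *envy-free* when nobody finds another agent's piece cheaper than his own.

Costs are private, so an agent may report them falsely. Chen, Lai, Parkes and Procaccia [6] asked whether fair cake cutting can be made truthful. Sanpui [12] studied this question for chores with piecewise constant costs. He showed that, for two agents, no deterministic truthful envy-free mechanism assigns connected pieces, even when all costs are positive.

That statement does not cover larger groups, or mechanisms that tolerate some envy and some gain from lying. We therefore ask:

*Can a deterministic chore-cutting mechanism bound both envy and the gain from manipulation by finite factors?*

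For cake the analogous question is easy. A proportional mechanism gives an honest agent a $1/n$ fraction of his total value, so a lie gains him at most a factor $n$. For chores, fairness gives no such bound. Consider the mechanism that splits equally every interval on which all reports are constant. An agent may have zero cost exactly on the piece he would get by reporting a uniform density. He then bears a $1/n$ fraction of his total cost if he is honest, and nothing if he lies.

### 1.1 Our Results

All mechanisms below are deterministic, assign the whole chore, and receive piecewise constant densities. Our two main results show that, for every $n\ge3$, the answer depends on whether pieces must be connected.

- **Connected pieces (Theorem 1).** For every $n\ge2$ and all $C,D\ge1$, no mechanism with connected pieces has envy factor $D$ and incentive ratio $C$. The proof uses only three positive densities, which depend on $n$, $C$ and $D$.
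- **Disconnected pieces (Theorem 4).** For every $n\ge3$, there is a mechanism whose envy factor and incentive ratio are bounded by absolute constants. If $\epsilon\le 1/32$ is a power of two and $n\ge12/\epsilon^2$, one can have envy factor $1+11\epsilon$ and incentive ratio $4/\epsilon$.

Two shorter results concern efficiency, and both use densities that vanish on part of the chore. No Pareto optimal mechanism keeps both factors finite (Theorem 2). No truthful mechanism that assigns a part at zero cost whenever possible is proportional, for any $n\ge2$ (Theorem 3).

For disconnected pieces we do not settle the case $n=2$, nor whether exact envy-freeness permits a finite incentive ratio. The constants in Theorem 4 are large for small $n$. The number of cuts depends on the lengths of the reported intervals, and we make no claim of polynomial running time.

### 1.2 Related Work

The closest results are the two-agent impossibility theorems for connected chores of Bei, Huzhang and Suksompong [3] and Sanpui [12, Theorems 1 and 2]. Both assume exact truthfulness and exact envy-freeness. For piecewise uniform costs, [3] gives a truthful envy-free mechanism for two agents. On the same domain, Francis [8] gives a truthful, proportional and Pareto optimal mechanism for any number of agents. Li et al. [9] study truthfulness for indivisible chores and for homogeneous divisible chores.

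For cake, Bei et al. [2] and Menon and Larson [10] prove impossibility results under connectivity or non-wastefulness, and [10] also treats approximate guarantees. Aziz and Ye [1] rule out mechanisms that are truthful, proportional and Pareto optimal. Bu, Song and Tao [5] rule out truthful proportional mechanisms for two agents with no side condition. Their theorem passes to two-agent chore cutting by exchanging the pieces, as in [3]. That exchange does not preserve the multiplicative gain from a lie.

The incentive ratio is due to Chen, Deng and Zhang [7], and Bei, Tao, Wu and Yang [4] study it for cake. With randomization, assigning at random the parts of a partition that everyone regards as equal is envy-free and truthful in expectation [6, 11]. Our mechanism uses such an equal division for most of the chore.

## 2 Preliminaries

The chore is $[0,1]$, or another bounded interval after rescaling. Agent $i\in N=\{1,\dots,n\}$ has a nonnegative piecewise constant density $f_i$. He is *hungry* if $f_i$ is positive everywhere. A *piece* $X$ is a finite union of intervals, and its cost to agent $i$ is $v_i(X)=\int_Xf_i$. We write $|X|$ for its length and ignore sets of length zero.

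A *mechanism* $\mathcal M$ maps each instance $F=(f_1,\dots,f_n)$ to a partition $(A_1,\dots,A_n)$ of the whole chore into pieces. We write $\mathcal M_i(F)=A_i$.

**Definition 1.** Let $C,D\ge1$. A mechanism has

- *envy factor* $D$ if $v_i(A_i)\le D\,v_i(A_j)$ for all $i,j$ in every instance;
- *cost share* $\beta$ if $v_i(A_i)\le\beta\,v_i([0,1])$ for all $i$ in every instance;
- *incentive ratio* $C$ if $v_i(\mathcal M_i(F))\le C\,v_i(\mathcal M_i(f_i',F_{-i}))$ for every $F$, every $i$ and every report $f_i'$.

The cases $D=1$, $\beta=1/n$ and $C=1$ are *envy-freeness*, *proportionality* and *truthfulness*. Summing over $j$ shows that envy factor $D$ implies cost share $D/(D+n-1)<1$.

**Definition 2.** A mechanism is

- *connected* if every $A_i$ is an interval;
- *Pareto optimal* if no other partition lowers one reported cost without raising another;
- *non-wasteful* if every part on which some report is zero goes to an agent whose report is zero there.

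The last notion is the chore analogue of non-wastefulness for cake. It differs from the condition of that name in [12], which forbids giving an agent a part that costs him nothing.

## 3 Impossibility Results

**Theorem 1.** Let $n\ge2$ and $C,D\ge1$. No connected mechanism has envy factor $D$ and incentive ratio $C$. This holds even when all densities come from a certain set of three positive densities, depending on $n$, $C$ and $D$.

The proof starts with agents whose costs rise steeply and replaces them, one at a time, by agents whose costs fall steeply. The incentive bound keeps the cost of the replaced agent low, and the envy bound extends this to all agents of the new type. The last agent of the old type is left with so much work that he gains by reporting a uniform density.

*Proof.* Suppose such a mechanism exists. Choose an integer $m\ge n(D+1)+1$ and a number $M>CDnm$. Let the chore be $[0,m]$, put $I_t=[t-1,t]$, and define
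$$f=M^t,\qquad g=M^{-t},\qquad h=1\qquad\text{on } I_t\quad(1\le t\le m).$$
The $f$-cost of $[0,t]$ is at most $mM^t$, and the $g$-cost of $[t-1,m]$ is at most $mM^{-t}$. In every allocation, some agent holds length at least $1/n$ in any given $I_t$.

No piece is empty, since otherwise the envy bound would force every cost to be zero. So there are a first piece and a last piece, and they are different.

For $S\subseteq N$, let $F^S$ be the instance in which the agents in $S$ have density $f$ and the others have density $g$.

**Proposition 1.** For each $s\in\{1,\dots,n\}$ there is a set $S$ of size $s$ such that, in $F^S$, some member of $S$ has cost at least $M^{m-n+s}/n$.

*Proof.* For $s=n$, take an agent who holds length at least $1/n$ in $I_m$.

Suppose the claim holds for a set $S$ of size $s\ge2$, and put $t=m-n+s$. By the envy bound, the first piece in $F^S$ has $f$-cost at least
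$$\frac{M^t}{nD}>mM^{t-1}.$$
It therefore contains $[0,t-1]$. Choose $i\in S$ who does not hold the first piece. His piece lies in $[t-1,m]$ and has $g$-cost at most $mM^{-t}$.

In $F^{S\setminus\{i\}}$, agent $i$ can obtain that piece by reporting $f$. His cost is thus at most $CmM^{-t}$. By the envy bound, every agent with density $g$ has cost at most
$$DCmM^{-t}<\frac{M^{-(t-1)}}{n}.$$
None of these agents holds length $1/n$ or more in $I_{t-1}$. Hence a member of $S\setminus\{i\}$ does, and his cost is at least $M^{t-1}/n$. $\square$

Take $s=1$. There is an agent $i$ whose cost in $F^{\{i\}}$ is at least $M^{m-n+1}/n$. Let $[x,y]$ be the piece he receives if he reports $h$ instead. We show that $y\le m-n$.

Suppose first that the last piece starts before $1$. Its length exceeds $m-1>D$, while every other piece has length less than $1$. By the envy bound for the report $h$, it is not agent $i$'s piece. So $y\le1\le m-n$.

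Otherwise the last piece has $g$-cost at most $mM^{-2}$. Every agent other than $i$ then has cost at most $DmM^{-2}<M^{-1}/n$, so agent $i$ holds part of $I_1$. Thus $x<1$, and his piece is not the last one. Comparing it with the last piece under $h$ gives $y-1\le D(m-y)$. Hence
$$m-y\ge\frac{m-1}{D+1}\ge n.$$

In both cases the lie costs agent $i$ at most $mM^{m-n}$. His honest cost is at least $M/(nm)>C$ times this bound, a contradiction. $\square$

**Theorem 2.** Let $n\ge2$ and allow densities to take the value zero. No Pareto optimal mechanism has a cost share $\beta<1$ and a finite incentive ratio.

*Proof.* Suppose one does. Choose $\eta>0$ with $\beta(1+(n+1)\eta)<1$. Let the chore consist of intervals $X_1,\dots,X_n$ of length $1$ and an interval $R$ of length $\eta$. Agent $i$ has density $0$ on $X_i$ and $1$ elsewhere.

Let agent $i$ alone lie, reporting $1$ on $X_i$, $2$ on $R$ and $\eta$ elsewhere. By Pareto optimality he receives nothing from $X_j$ for $j\ne i$. By the choice of $\eta$, another agent holds part of $X_i$. If $i$ held part of $R$, the two could exchange equal lengths of $R$ and $X_i$. This would lower the reported cost of $i$ and leave the other agent's cost unchanged. So the piece of $i$ lies in $X_i$, and its true cost is zero.

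A finite incentive ratio now forces every agent to have zero cost in the true instance. But someone must hold part of $R$. $\square$

The next proof keeps an agent's piece fixed by making it more attractive to him, a device used in [2, 5, 12].

**Theorem 3.** Let $n\ge2$ and allow densities to take the value zero. If a truthful non-wasteful mechanism has cost share $\beta$, then $\beta\ge1/\max\{n-2,1\}$. In particular, it is not proportional.

*Proof.* We may assume $\beta<1$. We first show that an agent with uniform density receives length at most $\beta|R|$, where $R$ is the set on which all other reports are positive. If he reports $1$ on $R$ and $\eta>0$ elsewhere, he receives a subset of $R$ of length at most $\beta(|R|+\eta)$. Apply truthfulness and let $\eta\to0$.

**Instance 1.** All densities equal $1$. After renaming, agent 2 receives a piece $B$ of positive length.

**Instance 2.** Agent 1 has density $\mathbf 1_B$ and the others are uniform. Agent 2 receives $B'\subseteq B$ with $|B'|\le\beta|B|$. Thus $R=B\setminus B'$ has positive length.

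**Instance 3.** Agent 2 has the density $g$ equal to $0$ on $B'$, to $1/2$ on $R$ and to $2$ outside $B$. The others are uniform. Let $B''$ be his piece. Adding his two truthfulness inequalities between Instances 1 and 3 gives
$$\int(g-1)(\mathbf 1_{B''}-\mathbf 1_B)\le0.$$
The integrand is positive wherever $B''$ and $B$ differ, so $B''=B$.

**Instance 4.** Agents 1 and 2 have densities $\mathbf 1_B$ and $g$, and the others are uniform. By Instances 3 and 2, each of these two agents can obtain zero cost by reporting a uniform density. So neither receives any part of $R$. Each remaining agent receives length at most $\beta|R|$. Hence $\beta(n-2)\ge1$, which for $n\le3$ contradicts $\beta<1$. $\square$

## 4 A Mechanism with Bounded Incentive Ratio

**Theorem 4.** Let $n\ge3$, let $\epsilon=2^{-k}$ for an integer $k\ge5$, and put
$$\tau=\min\left\{\frac{1-6\epsilon}{n},\frac{\epsilon^2}{12}\right\},\qquad D=\frac1{(1-\epsilon)(n-2)\tau}.$$
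There is a mechanism for all nonnegative piecewise constant densities with cost share $1/(n-2)$, envy factor $D$ and incentive ratio $3D/\epsilon$. Its pieces need not be connected. Moreover:

1. $D\le13/\epsilon^2$ for every $n\ge3$.
2. If $n\ge12/\epsilon^2$, then $D\le1+11\epsilon$ and $3D/\epsilon\le4/\epsilon$.

Item 1 follows by substituting the two possible values of $\tau$. Under the hypothesis of item 2 we have $\tau=(1-6\epsilon)/n$ and $2/n\le\epsilon$. Hence $D\le1/(1-8\epsilon)\le\min\{1+11\epsilon,4/3\}$.

We first describe the idea of the mechanism. An agent cannot gain much if every piece he can obtain is spread out at a scale finer than his true density. We arrange this for all agents except the two with the finest densities.

For each of those two we define three requirements, using only the other agents' reports. Whatever he reports, his piece contains a portion meeting each requirement, so the cheapest such portions bound his cost from below. We then offer him a piece whose cost is within a bounded factor of that lower bound. The main difficulty is to keep the two offers compatible.

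### 4.1 Notation

Rescale each report to have total cost $1$, and replace an identically zero report by the uniform density. An agent whose true density is zero needs no further attention.

A *portion* is a step function $z:[0,1]\to[0,1]$. Its cost is $v_i(z)=\int f_iz$. Put
$$\kappa=2\tau/\epsilon,\qquad\text{so that}\qquad64\tau\le\kappa\le\epsilon/6.$$

An *$\ell$-cell* is a dyadic interval of length $2^{-\ell}$. The *level* $\ell_i$ is the least integer $\ell\ge0$ such that every maximal interval of constancy of $f_i$ has length at least $2^{1-\ell}/\epsilon$. For $\ell\ge\ell_i$, the $\ell$-cells contained in such an interval cover all but at most an $\epsilon$ fraction of it. Therefore:
$$\text{if $\ell\ge\ell_i$ and $z$ has mean at least $\alpha$ on every $\ell$-cell, then }v_i(z)\ge(1-\epsilon)\alpha.\tag{1}$$

An *$i$-atom* is an $(\ell_i+k+1)$-cell. It is *regular* if $f_i$ is constant on it, and *irregular* otherwise. By the same count, the irregular $i$-atoms cost agent $i$ at most $\epsilon^2/2$ in total. Among any $1/\epsilon$ consecutive $i$-atoms, at most one is irregular.

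Order the agents by decreasing level, breaking ties by index, and let $p,q,r$ be the first three. We call $p$ and $q$ the *leaders*. Every $q$-atom is a union of $p$-atoms.

A *block* is an $\ell_r$-cell. The left halves of the blocks form the *home* of the leader with the smaller index, and the right halves form the home of the other leader. Write $H_i$ for the home of leader $i$. The number of $i$-atoms in a half-block is a multiple of $1/\epsilon$, so at most an $\epsilon$ fraction of them are irregular.

For a leader $i$ and $\alpha\in\{\epsilon,2\epsilon,4\epsilon\}$, define $T_i(\alpha)$ as follows. In each half-block, take the regular $i$-atoms that are cheapest for $i$ until they fill an $\alpha$ fraction of it, breaking ties from left to right. Let $J_i$ be the union of the irregular $i$-atoms, and put
$$P_i=J_i\cup T_i(4\epsilon),\qquad Q_i=\bigl(J_i\cup T_i(2\epsilon)\bigr)\cap H_i.$$
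Then $Q_i\subseteq P_i$, and $Q_i$ fills at most a $3\epsilon$ fraction of any half-block. Also
$$v_i(P_i)\le\frac{4\epsilon}{1-\epsilon}+\frac{\epsilon^2}{2}\le5\epsilon.\tag{2}$$

**Definition 3.** Let $i$ be a leader and $j$ the other leader. A portion is *$\alpha$-thin for $i$* if its mean on every $j$-atom is at most $\alpha$. We define three classes of portions.

- $\mathcal K_i^1$: those that are $\tau$-thin for $i$, vanish outside $H_i$, and have mean at least $2\epsilon\tau$ on every half-block in $H_i$.
- $\mathcal K_i^2$: those that are $\kappa$-thin for $i$, vanish on $Q_j$, and have mean at least $\tau$ on every block.
- $\mathcal K_i^3$: those that are $\kappa$-thin for $i$, vanish on $P_j$, and cost agent $j$ at least $\tau$.

These classes do not change when agent $i$ changes his report and remains a leader.

Put $W_i=\{f_i\le2f_j\}\setminus P_j$. The set $\{f_i>2f_j\}$ costs agent $j$ at most $1/2$, so (2) gives
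$$v_j(W_i)\ge\tfrac12-5\epsilon\ge\tfrac13.\tag{3}$$

**Proposition 2.** For each leader $i$ and each $a\in\{1,2,3\}$, the cost $v_i$ has a minimizer $z_i^a$ over $\mathcal K_i^a$. The minimizers can be chosen so that $z_i^1$, $z_i^2$ and $z_i^3$ vanish outside $Q_i$, $P_i$ and $W_i$, respectively, and $v_j(z_i^3)=\tau$.

*Proof.* The first problem separates over the half-blocks of $H_i$, and the second over the blocks. Every resulting problem, and the third one, has the following form: minimize $v_i(z)$ over $\alpha$-thin portions that vanish outside $U$ and satisfy $\int wz\ge b$. Here $U$ is a union of $j$-atoms, and $w\ge0$ is constant on each of them.

Suppose there are $\theta\ge0$ and sets $V\subseteq V'\subseteq U$ with
$$f_i\le\theta w\text{ on }V,\qquad f_i\ge\theta w\text{ on }U\setminus V',\qquad\alpha\int_Vw\ge b.\tag{4}$$
Then $\alpha\mathbf 1_V$ is feasible. Averaging over a common refinement reduces the problem to a finite linear program, so a minimizer $z$ exists. By scaling down, we may assume $\int wz=b$.

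Set $z$ to zero outside $V'$, and then raise it on $V$ until $\int wz=b$ again. To see that this is possible, consider a $j$-atom $I\subseteq U$. We can raise $z$ on $V\cap I$ until its mean on $I$ is $\alpha$ or it equals $1$ on $V\cap I$. At that point
$$\int_Iz\ge\min\{\alpha|I|,|V\cap I|\}\ge\alpha|V\cap I|.$$
Doing this in every atom would give $\int wz\ge b$, so we can stop at equality. By (4), the cost added is at most the cost removed. Thus some minimizer vanishes outside $V'$ and has $\int wz=b$.

It remains to check (4) in the three cases.

1. For a half-block $E\subseteq H_i$, we have $U=E$, $w=1$, $\alpha=\tau$ and $b=2\epsilon\tau|E|$. Take $V=T_i(2\epsilon)\cap E$, $V'=Q_i\cap E$ and $\theta=\max_Vf_i$.

2. For a block $E$, we have $U=E\setminus Q_j$, $w=1$, $\alpha=\kappa$ and $b=\tau|E|$. In each half of $E$, take the maximum of $f_i$ on $T_i(4\epsilon)$. Let $\theta$ be the smaller maximum, attained in the half $E'$. Take $V=(T_i(4\epsilon)\cap E')\setminus Q_j$ and $V'=P_i\cap U$. Then $|V|\ge(4\epsilon-3\epsilon)|E|/2$, so $\kappa|V|\ge b$.

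3. Here $U$ is the complement of $P_j$, and $w=f_j$, $\alpha=\kappa$, $b=\tau$. All $j$-atoms in $U$ are regular. Take $V=V'=W_i$ and $\theta=2$, and use (3). $\square$

For a leader $i$, put
$$L_i=\max\{v_i(z_i^1),v_i(z_i^2),v_i(z_i^3)\}.$$

### 4.2 The Mechanism

Choose the minimizers of Proposition 2 by any fixed rule. Maxima of portions are taken pointwise.

**Step 1.** Let $y_p=\max\{z_p^1,z_p^2,z_p^3\}$. If $v_p(y_p)\le\tau$, call $p$ *served* and put $x_p=y_p$. Otherwise put $x_p=0$.

**Step 2.** We replace $z_q^2$ and $z_q^3$ by portions compatible with $x_p$. The first replacement is
$$\hat z^2=\kappa\,\mathbf 1_{T_q(\epsilon)\cap H_q}.$$
For the second, let $z'=z_q^3\,\mathbf 1_{\{f_p>2f_q\}}$, and define $\lambda\in[0,1]$ by $v_p(z')=(1-\lambda)\tau$. Let
$$z''=\sigma(1-x_p)\mathbf 1_{W_q},$$
with $\sigma$ chosen so that $v_p(z'')=2\tau$. By (3), $v_p((1-x_p)\mathbf 1_{W_q})\ge1/3-\tau\ge1/4$. So $\sigma$ exists and $\sigma\le8\tau\le\kappa$. Put
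$$\hat z^3=(1-\lambda)z'+\lambda z'',\qquad y_q=\max\{z_q^1,\hat z^2,\hat z^3\}.$$
If $v_q(y_q)\le\tau$, call $q$ *served* and put $x_q=y_q$. Otherwise put $x_q=0$.

**Step 3.** Let $x=x_p+x_q$. A served agent $i$ is assigned the portion $x_i$. The remaining agents divide the portion $1-x$ equally.

**Step 4.** Cut the chore at the endpoints of the $p$-atoms and at all breakpoints of the reports and of the assigned portions. Call the resulting intervals *segments*. Split each segment into $n$ intervals in the assigned proportions, and give each agent his interval.

Step 4 preserves all reported costs, and it preserves means on unions of $p$-atoms. The next proposition shows in particular that Step 3 is well defined.

**Proposition 3.** The following statements hold in every instance.

(a) For each leader $i$, the portion $y_i$ is pointwise at least some member of each of $\mathcal K_i^1,\mathcal K_i^2,\mathcal K_i^3$. Moreover, $v_i(y_i)\le3L_i/\epsilon$.

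(b) $x\le1$.

(c) The mean of $x$ on every $q$-atom is at most $\epsilon$, and $v_i(x)\le\epsilon$ for both leaders $i$.

*Proof.* (a) For $p$ this is immediate, with $v_p(y_p)\le3L_p$.

For $q$, the portion $\hat z^2$ is at most $\kappa$, vanishes on $Q_p\subseteq H_p$, and has mean $\kappa\epsilon/2=\tau$ on every block. So $\hat z^2\in\mathcal K_q^2$.

To bound its cost, fix a half-block $E\subseteq H_q$. The portion $z_q^1$ has mean at most $\tau$ on every $p$-atom, and hence on every $q$-atom. Its integral over $E$ is at least $2\epsilon\tau|E|$, of which at most $\epsilon\tau|E|$ lies on irregular $q$-atoms. The rest costs $q$ at least $\tau\,v_q(T_q(\epsilon)\cap E)$, since $T_q(\epsilon)$ consists of the cheapest regular atoms. Summing over $E$ gives
$$v_q(\hat z^2)\le\frac\kappa\tau\,v_q(z_q^1)\le\frac2\epsilon L_q.$$

Both $z'$ and $z''$ are $\kappa$-thin for $q$ and vanish on $P_p$. Also
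$$v_p(\hat z^3)=(1-\lambda)^2\tau+2\lambda\tau\ge\tau.$$
So $\hat z^3\in\mathcal K_q^3$. The portion $z_q^3-z'$ is supported where $f_p\le2f_q$, and therefore $\lambda\tau=v_p(z_q^3-z')\le2L_q$. Since $f_q\le2f_p$ on $W_q$, we have $v_q(z'')\le4\tau$. Hence
$$v_q(\hat z^3)\le L_q+4\lambda\tau\le9L_q.$$
In total, $v_q(y_q)\le(2/\epsilon+10)L_q\le3L_q/\epsilon$.

(b) Each of $z_p^1,z_p^2,z_p^3$ vanishes on $Q_q$, while $z_q^1$ and $\hat z^2$ vanish outside $Q_q$. The portion $z'$ is supported on $\{f_p>2f_q\}\setminus P_p$, where $x_p=0$ by Proposition 2. Finally, $z''\le1-x_p$. So each of $z_q^1,\hat z^2,\hat z^3$ is at most $1-x_p$, and so is their maximum.

(c) Let $i$ and $j$ be the two leaders. The mean of $x_j$ on every $i$-atom is at most $\tau+2\kappa\le\epsilon/2$. Since $q$-atoms are unions of $p$-atoms, the first claim follows. Treating regular and irregular $i$-atoms separately gives $v_i(x_j)\le\epsilon/2+\epsilon^2/2$. Together with $v_i(x_i)\le\tau\le\epsilon^2/12$, this gives $v_i(x)\le\epsilon$. $\square$

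### 4.3 Fairness and Incentives

An agent who is not served is assigned at least $(1-x)/n$. By Proposition 3(c), his piece fills at least a fraction $(1-\epsilon)/n\ge\tau$ of every $q$-atom. Combining this with Proposition 3(a) for served agents, we obtain:
$$\text{every piece fills at least a $\tau$ fraction of every block.}\tag{5}$$

**Proposition 4.** The mechanism has cost share $1/(n-2)$ and envy factor $D$.

*Proof.* A served agent has cost at most $\tau\le1/(n-2)$. At least $n-2$ agents divide $1-x$ equally, so each of them also has cost at most $1/(n-2)$.

It remains to show that every agent values every other agent's piece at $(1-\epsilon)\tau$ or more. A non-leader has level at most $\ell_r$, so for him this follows from (1) and (5). A leader values the piece of an unserved agent at $(1-\epsilon)/n\ge\tau$ or more, by Proposition 3(c). If the other leader $j$ is served, then $x_j$ dominates a member of $\mathcal K_j^3$, so he also values that piece at $\tau$ or more. $\square$

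**Proposition 5.** Let $i$ be a leader in the true instance. Whatever he reports, his true cost is at least $L_i$.

*Proof.* The classes, blocks and homes in this proof are those of the true instance, and $j$ is the other leader there. Among the agents other than $i$, the first two in the order are $j$ and $r$. We first show that, after any report, the portion assigned to $i$ dominates a member of each $\mathcal K_i^a$.

If $i$ is served in the new instance, then its leaders are $i$ and $j$, and its third agent is $r$. The classes are unchanged, and Proposition 3(a) applies.

Suppose $i$ is not served. He is assigned at least $(1-x')/n$, where $x'$ is the portion $x$ of the new instance. Agent $j$ is a leader there, and both leaders there have level at least $\ell_r$. By Proposition 3(c), $v_j(x')\le\epsilon$, and $x'$ has mean at most $\epsilon$ on every half-block of the true instance.

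Put $\rho=\tau/(1-6\epsilon)$, so that $\tau\le\rho\le\min\{1/n,\kappa\}$. Consider the portions
$$\tau(1-x')\mathbf 1_{H_i},\qquad\rho(1-x')(1-\mathbf 1_{Q_j}),\qquad\rho(1-x')(1-\mathbf 1_{P_j}).$$
Each is at most $(1-x')/n$. They satisfy the thinness and vanishing conditions of $\mathcal K_i^1,\mathcal K_i^2,\mathcal K_i^3$, respectively. They also satisfy the remaining conditions:

- The first has mean at least $(1-\epsilon)\tau\ge2\epsilon\tau$ on every half-block of $H_i$.
- The second has mean at least $\rho(1-\epsilon-3\epsilon)\ge\tau$ on every block.
- The third costs agent $j$ at least $\rho(1-\epsilon-5\epsilon)=\tau$, by (2).

We must still pass from portions to the actual piece $A_i$, because the true density of $i$ need not be constant on the new segments. Let $z\in\mathcal K_i^a$ be dominated by the portion assigned to $i$. On each segment $I$ we have $\int_Iz\le|A_i\cap I|$. Spreading this integral evenly over $A_i\cap I$ gives a portion $\tilde z\le\mathbf 1_{A_i}$ with the same integral as $z$ on every segment.

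Each segment lies within one $j$-atom, and $f_j$ is constant on it. The blocks, the half-blocks and the sets $P_j$ and $Q_j$ are unions of $j$-atoms. Hence $\tilde z\in\mathcal K_i^a$, and
$$v_i(A_i)\ge v_i(\tilde z)\ge v_i(z_i^a).$$
This holds for $a=1,2,3$. $\square$

*Proof of Theorem 4.* By Proposition 4, only the incentive ratio remains. Let $p$ and $q$ be the leaders of the true instance.

Suppose $i\notin\{p,q\}$, so that his true level is at most $\ell_q$. If his lie makes him a leader, then $q$ is third in the new order and the new blocks are the $\ell_q$-cells. By (5), his piece fills at least a $\tau$ fraction of each of them. If his lie does not make him a leader, then he is not served, and his piece fills at least a $\tau$ fraction of every $q$-atom. In both cases, (1) shows that his true cost is at least $(1-\epsilon)\tau$. His honest cost is at most $1/(n-2)=D(1-\epsilon)\tau$, so he gains at most a factor $D$.

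Now suppose $i\in\{p,q\}$. If he is served when honest, his cost is $v_i(y_i)$. If he is not, then $v_i(y_i)>\tau$, and his cost is at most $1/(n-2)\le D\tau<D\,v_i(y_i)$. Since $D\ge1$, Proposition 3(a) bounds his honest cost by $(3D/\epsilon)L_i$ in both cases. By Proposition 5, every lie costs him at least $L_i$. $\square$
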